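# Exact uniform convergence rates of penalized splines tuned by GCV and REML

Claude

*Autonomous unpublished manuscript*

**Abstract:** The $L_\infty$ theory of penalized splines treats the smoothing parameter as given, whereas in practice it is selected by generalized cross-validation (GCV) or restricted maximum likelihood (REML). We find the exact order of the maximal $L_\infty$ risk under both criteria. The results cover O-splines, P-splines and T-splines of order $m$ with a penalty of order $q$, over Hölder balls of smoothness $p\le m$. We assume Gaussian errors, a regular fixed design, equally spaced knots, and a basis dimension $K$ with $n^\delta\le K=o(n)$.

Neither criterion attains the minimax rate for any such $K$: the best rate is $n^{-p/(2p+2)}$. With many knots, the exponent stops improving at $p=q$ for GCV and at $p=2q$ for REML. The maximal risk of REML is never of larger order than that of GCV, and it is of smaller order when $p>q$ and $K/n^{1/(2p+2)}\to\infty$. This reverses the classical $L_2$ ranking. The lower bound for GCV extends to every selection rule that is $L_2$ efficient up to a constant.

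**MSC subject classifications:** 62G08, 62G20.

**Keywords and phrases:** Boundary effect, generalized cross-validation, $L_\infty$ convergence, penalized splines, restricted maximum likelihood.

## 1. Introduction

Penalized splines come in three common forms: O-splines [15], P-splines [9] and T-splines [18]. For a given smoothing parameter $\lambda$, they behave like regression splines when there are few knots and like smoothing splines when there are many [4, 10]. Xiao [24] treated the three forms together. He showed that suitable deterministic choices of $\lambda$ and the knots give the minimax $L_\infty$ rate $(\log n/n)^{p/(2p+1)}$ of [19]. See [25] for refinements and [8] for smoothing splines.

These choices depend on the unknown function, and software instead selects $\lambda$ by GCV [6] or REML [21]. Rates under such selection are harder to obtain [23], and the available theory mainly concerns squared error. There GCV is asymptotically efficient [14], while REML undersmooths sufficiently smooth functions [21, 12]. A fitted curve, however, is read at its peaks and endpoints and is reported with a simultaneous band. These uses depend on the $L_\infty$ error.

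Global tuning is known to have local costs. Trade-offs between global and pointwise risk are studied in [3]. The papers [1] and [17] exhibit hierarchical priors that are pointwise suboptimal or fail to adapt spatially. Isolated singularities change the order of cross-validated bandwidths [20], and spline smoothers have a larger bias at the boundary [16, 22]. To our knowledge, the $L_\infty$ risk of a spline tuned by GCV or REML has not been determined.

We determine its order, with matching upper and lower bounds, for every smoothness $p\le m$ and every basis dimension $n^\delta\le K=o(n)$. The errors are Gaussian, the knots are equally spaced and the design is regular. Table 1 shows the case of many knots.

TABLE 1

*The exponent $\alpha$ in the maximal $L_\infty$ risk $n^{-\alpha}$, ignoring logarithms, when $p\le m$ and $K\ge n^{1/(2\min(p,q)+1)}$. The entries for a well chosen $\lambda$ are upper bounds on the risk. The others are exact.*

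| Smoothness | Well chosen $\lambda$ (Prop 6.1) | GCV (Thm 5.1) | REML (Thm 5.2) |
|---|---|---|---|
| $p\le q$ | $p/(2p+1)$ | $p/(2p+2)$ | $p/(2p+2)$ |
| $q<p<2q$ | $q/(2q+1)$ | $q/(2q+2)$ | $p/(2p+2)$ |
| $p\ge 2q$ | $q/(2q+1)$ | $q/(2q+2)$ | $q/(2q+1)$ |

The gap between the criteria also occurs for ordinary fixed functions. Take cubic splines with a second order penalty and $K\ge n^{1/5}$, and any smooth $f$ with $f''(0)\neq0$. The $L_\infty$ error is then of order $n^{-1/3}$ under GCV and $n^{-2/5}(\log n)^{1/2}$ under REML, although GCV has the smaller $L_2$ error (Theorem 6.1).

The proofs rest on three observations.

- A resolvent identity makes the $L_\infty$ norms of the bias and the noise monotone in $\lambda$, up to constants. One-sided information about a random $\lambda$ is therefore enough.
- At bandwidth $b$, both criteria may discard a feature with squared $L_2$ norm of order $1/(nb)$, but not a larger one. If the feature has width $b$, its height is $1/(b\sqrt n)$, well above the noise level $(nb)^{-1/2}$.
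- A boundary bias of height $b^q$ contributes only $b^{2q+1}$ to the residual sum of squares, so GCV tolerates it. REML also responds to the penalty, which controls $\|f^{(q)}\|_\infty$ when $p>q$.

Section 2 defines the estimators. Sections 3 and 4 give properties of the smoother and of the selected parameters. Section 5 states the $L_\infty$ rates, and Section 6 relates them to $L_2$ efficiency. Proofs are in Section 7 and technical lemmas in Appendix A.

We write $\|g\|_\infty$ for the supremum norm on $[0,1]$, $\langle g,v\rangle_n=n^{-1}\sum_i g(x_i)v(x_i)$ and $\|g\|_n^2=\langle g,g\rangle_n$. For a vector, $\|\theta\|_{\max}=\max_j|\theta_j|$. The notation $a\lesssim b$ means $a\le Cb$ for all large $n$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Unless stated otherwise, constants depend only on the fixed quantities $m,q,p,L,\sigma,\delta,c_0$ introduced below.

## 2. Penalized splines

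Consider the model
$$y_i=f(x_i)+e_i,\qquad i=1,\dots,n,$$
with fixed $x_i\in[0,1]$. Let $r=\lceil p\rceil-1$. The Hölder ball $\mathcal H(p,L)$ consists of the functions with $\|f^{(j)}\|_\infty\le L$ for $0\le j\le r$ and $|f^{(r)}(x)-f^{(r)}(x')|\le L|x-x'|^{p-r}$. Throughout, $m\ge2$, $1\le q\le m$, $0<p\le m$, and
$$\bar p=\min(p,q).$$

### 2.1. A unified estimator

Let $h=1/(K-m+1)$, and let $\mathcal S$ be the space of splines of order $m$ on $[0,1]$ with knots at the multiples of $h$. It has the B-spline basis $N_1,\dots,N_K$, where $N_j$ is supported on $[(j-m)h,jh]$. Put $(D\theta)_j=(\theta_{j+1}-\theta_j)/h$ and $|\theta|^2=h\sum_j\theta_j^2$. For $s=\sum\theta_jN_j$ and $v=\sum\eta_jN_j$, define
$$J(s,v)=h\,(D^q\theta)^T\,\Gamma\,(D^q\eta),\qquad J(s)=J(s,s).$$

As in [24], the three types of penalized splines are special cases, after rescaling $\lambda$.

- P-splines have $\Gamma=I$.
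- T-splines have $\Gamma=I$ and $q=m$, because the jumps of $s^{(m-1)}$ are $h(D^m\theta)_j$.
- O-splines have $q<m$ and $J(s)=\int_0^1(s^{(q)})^2$. Here $h\Gamma$ is the Gram matrix of the B-splines of order $m-q$.

In each case $\Gamma$ is symmetric, its eigenvalues are bounded away from $0$ and $\infty$, and $\Gamma_{ij}=0$ for $|i-j|\ge m$. All rows except the first and last $m$ are shifts of one fixed row, whose entries sum to one.

Let $S_\lambda g$ minimize $\|g-s\|_n^2+\lambda J(s)$ over $s\in\mathcal S$. For $\lambda=\infty$ it is the least squares polynomial of degree less than $q$. The estimator is $\hat f_\lambda=S_\lambda y$, and its effective bandwidth is
$$h_\lambda=\min\{1,\max(h,\lambda^{1/(2q)})\}.$$
For finite $\lambda$ we also use the inner product $\langle s,v\rangle_\lambda=\langle s,v\rangle_n+\lambda J(s,v)$, with norm $\|\cdot\|_\lambda$.

### 2.2. Assumptions

**Assumption 1.** *$K$ is deterministic, $K\ge n^\delta$ for some $\delta>0$, and $K=o(n)$.*

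**Assumption 2.** *There is $c_0>0$ such that, for every knot interval $I$ and every polynomial $\pi$ of degree less than $m$,*
$$c_0\int_I\pi^2\le\frac1n\sum_{x_i\in I}\pi(x_i)^2\le c_0^{-1}\int_I\pi^2 .$$

**Assumption 3.** *The $e_i$ are independent $N(0,\sigma^2)$, with $\sigma>0$ unknown.*

These assumptions are in force throughout. Assumption 2 follows from the design condition (3.2) of [24] by integration by parts. By Bernstein's inequality, it also holds with probability tending to one for an i.i.d. design with density bounded away from $0$ and $\infty$, if $K\log n=o(n)$. Our results then hold conditionally on the design.

On a knot interval $I$, the $m$ non-zero B-splines form a basis of the polynomials of degree less than $m$. By scaling,
$$|\theta_j|\lesssim\sup_I|s|\ \text{ if } I\subset\operatorname{supp}N_j,\qquad \|s\|_n\asymp|\theta|,\qquad \|s\|_\infty\asymp\max_i|s(x_i)|. \tag{2.1}$$
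Also, an interval of length $b\ge h$ contains $O(nb)$ design points.

### 2.3. GCV and REML

Let $\varphi_1,\dots,\varphi_K$ be the Demmler–Reinsch basis of $\mathcal S$. It is orthonormal for $\langle\cdot,\cdot\rangle_n$ and diagonalizes $J$, with eigenvalues $0=\kappa_1=\dots=\kappa_q<\kappa_{q+1}\le\dots\le\kappa_K$. Put $a_k(\lambda)=(1+\lambda\kappa_k)^{-1}$, with $a_k\equiv1$ for $k\le q$, and $z_k=\langle y,\varphi_k\rangle_n$. Then $\hat f_\lambda=\sum_k a_k(\lambda)z_k\varphi_k$. Define
$$\mathrm{RSS}(\lambda)=\|y-\hat f_\lambda\|_n^2=\mathrm{RSS}(0)+\sum_k(1-a_k)^2z_k^2,\qquad \mathrm{df}(\lambda)=\sum_ka_k,$$
$$\mathrm{PRSS}(\lambda)=\langle y,y-\hat f_\lambda\rangle_n=\mathrm{RSS}(0)+\sum_k(1-a_k)z_k^2,\qquad \ell(\lambda)=-\sum_{k>q}\log(1-a_k).$$
Let $\hat\lambda_G$ and $\hat\lambda_R$ be any measurable minimizers over $[0,\infty]$ of
$$\mathrm{GCV}(\lambda)=\frac{\mathrm{RSS}(\lambda)}{\{1-\mathrm{df}(\lambda)/n\}^2}\qquad\text{and}\qquad \mathrm{REML}(\lambda)=(n-q)\log\mathrm{PRSS}(\lambda)+\ell(\lambda).$$
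The corresponding fits are $\hat f_G$ and $\hat f_R$. For any selection rule $\hat\lambda$, the maximal risk is
$$\mathcal R(\hat\lambda)=\sup_{f\in\mathcal H(p,L)}\mathbb E\|\hat f_{\hat\lambda}-f\|_\infty .$$

## 3. Properties of the smoother

Let $W_\lambda(x,x')=\sum_ka_k\varphi_k(x)\varphi_k(x')$, so that $S_\lambda g(x)=\langle W_\lambda(x,\cdot),g\rangle_n$. Write
$$B(\lambda)=\|f-S_\lambda f\|_\infty,\qquad V(\lambda)=\Big(\frac{\log n}{nh_\lambda}\Big)^{1/2}.$$

**Proposition 3.1.** *The following hold uniformly in $0\le\mu\le\lambda\le\infty$.*

(a) *$|W_\lambda(x,x')|\lesssim1/h_\lambda$ and $\|S_\lambda g\|_\infty\lesssim\max_i|g(x_i)|$.*

(b) *$\|S_\lambda g\|_\infty\lesssim\|S_\mu g\|_\infty$ and $B(\mu)\lesssim B(\lambda)$.*

(c) *If $f\in\mathcal H(p,L)$, then $B(0)\lesssim h^p$ and $B(\lambda)\lesssim h_\lambda^{\bar p}$. If also $p>q$ and $\lambda\le1$, then*
$$B(\lambda)\lesssim h^p+\lambda h_\lambda^{-q}\|f^{(q)}\|_\infty .$$

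**Remark 3.1.** Parts (a) and (c) belong to the theory for fixed $\lambda$; compare [24, Remark 6.7] and [25]. We prove them because we need uniformity in $\lambda$ and $K$.

**Proposition 3.2.** *Suppose that $q<m$.*

(a) *If $f\in\mathcal H(q+1,A)$, $h\le b\le1$ and $\mu=b^{2q}$, then $\|f-S_\mu f\|_n\lesssim Ab^{q+1/2}$.*

(b) *Let $8mh\le b\le1/4$ and $\lambda\ge b^{2q}$. For every bounded $f$ and every polynomial $T$ with $T^{(q)}\equiv A$,*
$$|A|\,b^q\lesssim B(\lambda)+\sup_{[0,2b]}|f-T|.$$

*The constants do not depend on $A$.*

**Remark 3.2.** This is a version, uniform in $K$, of the boundary effect found for smoothing splines in [16].

## 4. Properties of the selected smoothing parameters

In this section $f\in\mathcal H(p,L)$. The statements hold for large $n$ on the event $\Omega$ of Lemma A.3, whose probability is $1-O(n^{-3})$ uniformly in $f$. Define
$$U_G(\mu)=\|f-S_\mu f\|_n^2,\qquad U_R(\mu)=\min_{s\in\mathcal S}\{\|f-s\|_n^2+\mu J(s)\},$$
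and note that $U_G\le U_R\le\|f\|_n^2$. The pair $(\hat\lambda,U)$ stands for either $(\hat\lambda_G,U_G)$ or $(\hat\lambda_R,U_R)$.

The first result limits undersmoothing, and the second limits the damage from oversmoothing.

**Proposition 4.1.** *For all $b\in[h,1]$,*
$$1/h_{\hat\lambda}\lesssim nU(b^{2q})+1/b+\log n. \tag{4.1}$$
*In particular, $h_{\hat\lambda}\gtrsim n^{-1/(2\bar p+1)}$.*

**Proposition 4.2.** *If $b\in[h,1]$ and $\mu=b^{2q}\le\hat\lambda$, then*
$$\|\hat f_{\hat\lambda}-\hat f_\mu\|_n\lesssim(nb)^{-1/2},\qquad\|\hat f_{\hat\lambda}-\hat f_\mu\|_\infty\lesssim\frac1{b\sqrt n}.$$
*For GCV this also holds with $\mu=0$ and $b=h$.*

The third result is specific to REML. Put
$$b_0=\max\{h,n^{-1/(2q+1)}\},\qquad b_1=\max\{h,n^{-1/(2p+2)}\}.$$

**Proposition 4.3.** *Suppose that $p>q$. Let $A=\|f^{(q)}\|_\infty$, $w=A^{1/(p-q)}$, $\mu=\min(\hat\lambda_R/2,\,b_1^{2q})$ and $b=h_\mu$.*

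(a) *Either $w\lesssim b$ or $\mu A^2w\lesssim1/(nb)$.*

(b) *If $f$ is fixed and $A>0$, then, with constants depending on $f$,*
$$h_{\hat\lambda_R}\asymp b_0,\qquad B(\hat\lambda_R)\lesssim h^p+(nb_0)^{-1/2}.$$
*Moreover, with probability tending to one, $\|S_{\hat\lambda_R}e\|_\infty\asymp\{\log n/(nb_0)\}^{1/2}$.*

## 5. $L_\infty$ convergence rates

**Theorem 5.1** (GCV). *Under Assumptions 1–3, for $0<p\le m$,*
$$\mathcal R(\hat\lambda_G)\asymp K^{-p}+\min\Big\{\frac K{\sqrt n},\;n^{-\frac{\bar p}{2\bar p+2}}\Big\}. \tag{5.1}$$

**Theorem 5.2** (REML). *Suppose that Assumptions 1–3 hold and $0<p\le m$. If $p<2q$, then*
$$\mathcal R(\hat\lambda_R)\asymp K^{-p}+n^{-\frac p{2p+2}}.$$
*If $p\ge2q$, then with $\bar K=\min\{K,n^{1/(2q+1)}\}$,*
$$\mathcal R(\hat\lambda_R)\asymp K^{-p}+\Big(\frac{\bar K^{\,p-2q}}{n^{p-q}}\Big)^{\frac1{2p-2q+1}}+\Big(\frac{\bar K\log n}n\Big)^{1/2}.$$

**Remark 5.1.** For both criteria the smallest order over $K$ is $n^{-p/(2p+2)}$. Up to a logarithm, this is the minimax rate for a function of two variables. Automatic tuning thus costs as much as an additional covariate.

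**Remark 5.2.** Comparing the formulas gives $\mathcal R(\hat\lambda_R)\lesssim\mathcal R(\hat\lambda_G)$ in all cases. The ratio tends to zero if and only if $p>q$ and $K/n^{1/(2p+2)}\to\infty$. For T-splines $p\le q$, so the two rates agree.

**Remark 5.3.** It is commonly advised that the number of knots does not matter once it is large enough. In $L_\infty$ this is correct for REML when $p<2q$. Under GCV with $p>q$, the best rate is attained only for $K\asymp n^{1/(2p+2)}$. Beyond that point the risk grows linearly in $K$ until $K\asymp n^{1/(2q+2)}$.

**Remark 5.4.** Take $m=p=4$, $q=2$ and $K\asymp(n/\log n)^{1/9}$, as in [24, Remark 6.5]. Ignoring logarithms, the unpenalized fit has maximal risk $n^{-4/9}$. REML raises this to $n^{-2/5}$ and GCV to $n^{-7/18}$.

## 6. $L_2$ efficiency and $L_\infty$ risk

The least favorable functions in Section 5 may depend on $n$. The next theorem concerns a fixed function.

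**Theorem 6.1** (Reversal of the ranking). *Suppose that Assumptions 1–3 hold, $q<m$ and $K\ge n^{1/(2q+1)}$. Fix $f\in\mathcal H(q+1,L)$ with $f^{(q)}(0)\ne0$ or $f^{(q)}(1)\neq0$. With probability tending to one, and with constants depending on $f$,*
$$\|\hat f_G-f\|_n\lesssim n^{-\frac{2q+1}{4q+4}},\qquad\|\hat f_G-f\|_\infty\asymp n^{-\frac q{2q+2}},$$
$$\|\hat f_R-f\|_n\asymp n^{-\frac q{2q+1}},\qquad\|\hat f_R-f\|_\infty\asymp n^{-\frac q{2q+1}}(\log n)^{1/2}.$$

**Remark 6.1.** The usual frequentist and Bayesian standard errors are at most $\sigma\{W_\lambda(x,x)/n\}^{1/2}\lesssim(nh_\lambda)^{-1/2}$. The proof shows that, under GCV, the $L_\infty$ error exceeds this quantity by a factor of order at least $n^{1/(4q+4)}$. Hence a simultaneous band centered at $\hat f_G$, with half-width a power of $\log n$ times the standard error, has coverage tending to zero for every $f$ in the theorem.

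The loss under GCV is shared by every rule that succeeds in minimizing squared error, including the infeasible minimizer of the $L_2$ loss.

**Theorem 6.2** (Efficient rules). *Suppose that Assumptions 1–3 hold and $0<p\le m$. Let $\hat\lambda$ be any rule for which there is a constant $C_1$ such that, for all large $n$ and all $f\in\mathcal H(p,L)$,*
$$\mathbb P\Big\{\|\hat f_{\hat\lambda}-f\|_n\le C_1\inf_\lambda\|\hat f_\lambda-f\|_n\Big\}\ge\frac12 .$$
*Then $\mathcal R(\hat\lambda)$ is at least a positive constant, depending also on $C_1$, times the right side of (5.1).*

The loss can be avoided by giving up $L_2$ efficiency, for instance with Lepski's method [13]. Let
$$\Lambda=\{0\}\cup\{(2^jh)^{2q}:j\ge0,\ 2^jh\le1\},\qquad \nu(\lambda)^2=\max_i\frac1n\sum_ka_k^2\varphi_k(x_i)^2.$$
Let $\tilde\lambda$ be the largest $\lambda\in\Lambda$ such that
$$\max_i|\hat f_\lambda(x_i)-\hat f_\mu(x_i)|\le10\,\nu(\mu)\{\mathrm{RSS}(0)\log n\}^{1/2}\quad\text{for all }\mu\in\Lambda\text{ with }\mu\le\lambda .$$

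**Proposition 6.1.** *Uniformly over $f\in\mathcal H(p,L)$, $\mathbb E\|\hat f_{\tilde\lambda}-f\|_\infty\lesssim\inf_\lambda\{B(\lambda)+V(\lambda)\}$. Consequently,*
$$\mathcal R(\tilde\lambda)\lesssim K^{-p}+\min\Big\{\Big(\frac{K\log n}n\Big)^{1/2},\Big(\frac{\log n}n\Big)^{\frac{\bar p}{2\bar p+1}}\Big\}.$$

## 7. Proofs

By rescaling $y$ and $L$ we take $\sigma=1$. Write $z_k=f_k+\xi_k/\sqrt n$, where $f_k=\langle f,\varphi_k\rangle_n$ and the $\xi_k$ are independent $N(0,1)$. Fix a smooth function $\chi$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$.

### 7.1. Proofs for Section 3

*Proof of Proposition 3.1.* (a) For finite $\lambda$, $W_\lambda$ is the reproducing kernel of $(\mathcal S,\|\cdot\|_\lambda)$. Lemma A.1(b) gives $W_\lambda(x,x)\lesssim1/h_\lambda$, and the Cauchy–Schwarz inequality gives the first bound. It extends to $\lambda=\infty$ by continuity. For $\lambda>1$ it also implies the second bound.

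Now let $\lambda\le1$ and $b=h_\lambda$, so that $\lambda\le b^{2q}$. Let $\omega$ be the coefficient vector of $W_\lambda(x,\cdot)$. We claim that
$$h\sum_j|\omega_j|+b^qh\sum_j|(D^q\omega)_j|\lesssim1. \tag{7.1}$$

We use exponential weights, as in [5]. Let $E=\operatorname{diag}(e^{t(jh-x)})$ with $t=\pm\epsilon/b$ and $\epsilon$ small. Put $\eta=E\omega$ and $v=\sum\eta_jN_j$. We have
$$D(E^{\pm1}\eta)=E^{\pm1}\{e^{\pm th}D+(e^{\pm th}-1)/h\}\eta,$$
where vectors are truncated to a common length. Iterating and using Lemma A.1(b),
$$D^q(E^{\pm1}\eta)=E^{\pm1}(D^q\eta+r^\pm),\qquad|r^\pm|\lesssim\epsilon\sum_{j\le q}b^{j-q}|D^j\eta|\lesssim\epsilon b^{-q}\|v\|_\lambda .$$

The matrices $\Gamma$ and $h^{-1}(\langle N_i,N_j\rangle_n)$ are banded with bounded entries, so conjugation by $E$ changes them by $O(\epsilon)$ in operator norm. Let $u$ be the spline with coefficients $E\eta$. Since $\omega=E^{-1}\eta$, it follows that
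$$u(x)=\langle W_\lambda(x,\cdot),u\rangle_\lambda\ge(1-C\epsilon)\|v\|_\lambda^2 .$$
The weights are bounded for those $j$ with $N_j(x)\ne0$, so also $u(x)\lesssim\|\eta\|_{\max}\lesssim b^{-1/2}\|v\|_\lambda$.

For a small fixed $\epsilon$ we obtain $\|v\|_\lambda\lesssim b^{-1/2}$, and hence $|E\omega|+b^q|ED^q\omega|\lesssim b^{-1/2}$. Apply the Cauchy–Schwarz inequality on each side of $x$, choosing the sign of $t$ that makes the weights at least one there. Since $h\sum_je^{-2\epsilon|jh-x|/b}\lesssim b$, this proves (7.1). The second bound in (a) follows because $n^{-1}\sum_iN_j(x_i)\lesssim h$.

(b) For $\mu<\lambda$,
$$a_k(\mu)-a_k(\lambda)=(1-\mu/\lambda)\,a_k(\mu)\{1-a_k(\lambda)\}. \tag{7.2}$$
Therefore
$$S_\lambda g=\tfrac\mu\lambda S_\mu g+(1-\tfrac\mu\lambda)S_\lambda S_\mu g,\qquad f-S_\mu f=\{I-(1-\tfrac\mu\lambda)S_\mu\}(f-S_\lambda f).$$
Both claims follow from (a).

(c) For $s\in\mathcal S$ we have $(s-S_\lambda s)(x)=\lambda J(s,W_\lambda(x,\cdot))$. By (a) and (7.1), for $\lambda\le1$,
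$$B(\lambda)\lesssim\|f-s\|_\infty+\lambda h_\lambda^{-q}\|D^q\theta\|_{\max}.$$
The spline of Lemma A.2(c) with $b=h_\lambda$ gives $B(\lambda)\lesssim h_\lambda^{\bar p}$. For $\lambda>1$ this bound follows from (a).

Next take a best uniform approximant $s$. Its error is $O(h^p)$, which bounds $B(0)$. When $p>q$ its error is also $O(h^q\|f^{(q)}\|_\infty)$, so $\|D^q\theta\|_{\max}\lesssim\|f^{(q)}\|_\infty$ by Lemma A.2(b). This gives the last claim. □

*Proof of Proposition 3.2.* (a) By Lemma A.2 there is $s$ with $\|f-s\|_\infty\lesssim Ah^{q+1}$ and $\|D^q\theta\|_{\max}+\|D^{q+1}\theta\|_{\max}\lesssim A$. All but $2m$ rows of $\Gamma$ are shifts of one row, so the sequence $\Gamma D^q\theta$ has maximum and total variation $O(A)$. Summation by parts and Lemma A.1(b) give, for every $v=\sum\eta_jN_j$,
$$|J(s,v)|\lesssim A\|D^{q-1}\eta\|_{\max}\lesssim Ab^{1/2-q}\|v\|_\mu .$$
For $v=s-S_\mu s$ we have $\|v\|_\mu^2=\mu J(s,v)$, so $\|v\|_\mu\lesssim Ab^{q+1/2}$. Finally, $\|f-S_\mu f\|_n\le\|f-s\|_n+\|v\|_n$.

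(b) By Proposition 3.1(b) we may take $\lambda=b^{2q}$. Let $u(x)=\chi(x)x^{q-1}/(q-1)!$, $\eta_j=u(jh/b)$ and $v=\sum\eta_jN_j$. Then $v$ is bounded and vanishes outside $[0,b]$. Also $(D^q\eta)_j=0$ for $j\le3m$ and for $j\ge b/h$.

The polynomial $T$ lies in $\mathcal S$, and $D^q$ maps its coefficient vector to the constant $A$. The relevant rows of $\Gamma$ sum to one, so
$$J(T,v)=Ah\sum_j(D^q\eta)_j=-A(D^{q-1}\eta)_1=-Ab^{1-q}.$$

The entries of $(D^q)^T\Gamma D^q\eta$ are fixed linear combinations of difference quotients of order $2q$ of $u(\cdot/b)$. They are thus $O(b^{-2q})$, and they vanish for $j>b/h+2m$. By (2.1),
$$|J(s,v)|\lesssim b^{1-2q}\sup_{[0,2b]}|s|\qquad\text{for all }s\in\mathcal S .$$
The normal equations give
$$\lambda J(T,v)=\langle f-S_\lambda f,v\rangle_n-\lambda J(S_\lambda f-T,v).$$
The left side has absolute value $|A|b^{q+1}$. The right side is at most a constant times $b\{B(\lambda)+\sup_{[0,2b]}|f-T|\}$. □

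### 7.2. Proofs for Section 4

The arguments use the fact that the $S_\lambda$ form an ordered family in the sense of [11]. Let $(\gamma,\Pi)=(2,\,2\,\mathrm{df})$ for GCV and $(\gamma,\Pi)=(1,\ell)$ for REML. Put $F(\lambda)=\sum_k(1-a_k)^\gamma z_k^2$. By Lemma A.1(a), $\Pi(b^{2q})\lesssim1/b$ for $b\in[h,1]$. The constant $\varepsilon$ of Lemma A.3 is fixed in the proof of Proposition 4.1.

**Lemma 7.1.** *On $\Omega$, for large $n$ and each $\mu$, there is $\tau\in[1-3\varepsilon,1+3\varepsilon]$ such that*
$$n\{F(\hat\lambda)-F(\mu)\}\le\tau\{\Pi(\mu)-\Pi(\hat\lambda)\}. \tag{7.3}$$

*Proof.* On $\Omega$, $\|S_0e\|_n^2\lesssim K/n\to0$. Also $B(0)\to0$. Hence $|\mathrm{RSS}(0)-1|\le\varepsilon+o(1)$.

For GCV, $\mathrm{RSS}(\mu)\ge\mathrm{GCV}(\hat\lambda)\{1-\mathrm{df}(\mu)/n\}^2$, with equality at $\mu=\hat\lambda$. Subtracting gives (7.3) with
$$\tau=\mathrm{GCV}(\hat\lambda)\big[1-\{\mathrm{df}(\mu)+\mathrm{df}(\hat\lambda)\}/(2n)\big].$$
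The range of $\tau$ follows from $\mathrm{RSS}(0)\le\mathrm{GCV}(\hat\lambda)\le\mathrm{GCV}(0)$ and $K=o(n)$.

For REML, minimality and $\log x\le x-1$ give (7.3) with $\tau=n\,\mathrm{PRSS}(\hat\lambda)/(n-q)$. With $\mu_0=h^{2q}$,
$$\mathrm{RSS}(0)\le\mathrm{PRSS}(\hat\lambda)\le\mathrm{PRSS}(\mu_0)\,e^{\ell(\mu_0)/(n-q)}.$$
Here $\ell(\mu_0)\lesssim K=o(n)$. Since $\mathrm{PRSS}(\mu_0)^{1/2}$ is a seminorm of $y$, it is at most $\|e\|_n+\{LB(\mu_0)\}^{1/2}=\|e\|_n+o(1)$. □

*Proof of Proposition 4.1.* Let $\mu=b^{2q}$. We may assume $\hat\lambda<\mu$, since otherwise $h_{\hat\lambda}\ge b$. Write $a_k=a_k(\hat\lambda)$ and
$$d_k=\{1-a_k(\mu)\}^\gamma-(1-a_k)^\gamma,\qquad g_k=1-(1-a_k)^\gamma .$$
Then $0\le d_k\le g_k\le1$, the $g_k$ are nonincreasing, and $\sum d_kf_k^2\le U(\mu)$. Since $nz_k^2\le(1+\varepsilon)\xi_k^2+(1+1/\varepsilon)nf_k^2$, (7.3) and Lemma A.3(a) give
$$(1-3\varepsilon)\Pi(\hat\lambda)\le2\Pi(\mu)+n\sum d_kz_k^2\le(1+\varepsilon)^2\sum g_k+C_\varepsilon\{nU(\mu)+1/b+\log n\}.$$

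For both criteria,
$$\Pi(\hat\lambda)\ge\sum g_k+\tfrac12\sum a_k^2-2q.$$
For GCV this follows from $2a_k=g_k+a_k^2$, and for REML from $-\log(1-a)\ge a+a^2/2$. Hence
$$\tfrac12(1-3\varepsilon)\sum a_k^2\le6\varepsilon\sum g_k+C'_\varepsilon\{nU(\mu)+1/b+\log n\}.$$
By Lemma A.1(a), $\sum g_k\le2\sum a_k\lesssim\sum a_k^2\asymp1/h_{\hat\lambda}$. Fixing $\varepsilon$ small enough proves (4.1).

Lemma A.2(c) gives $U(b^{2q})\lesssim b^{2\bar p}$. The last claim follows by taking $b=n^{-1/(2\bar p+1)}$ if this is at least $h$, and it is trivial otherwise. □

*Proof of Proposition 4.2.* Put $\alpha_k=a_k(\mu)$ and $\beta_k=a_k(\hat\lambda)\le\alpha_k$. Then
$$(\alpha_k-\beta_k)/\alpha_k\le1-\beta_k\le\min(1,\,2-\alpha_k-\beta_k).$$
So for both values of $\gamma$, by (7.3),
$$\|\hat f_{\hat\lambda}-\hat f_\mu\|_\mu^2=\sum_k\frac{(\alpha_k-\beta_k)^2}{\alpha_k}z_k^2\le F(\hat\lambda)-F(\mu)\le\frac{2\Pi(\mu)}n\lesssim\frac1{nb}.$$
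For GCV this includes $\mu=0$, because $\Pi(0)=2K$. Lemma A.1(b) gives the $L_\infty$ bound. □

*Proof of Proposition 4.3.* (a) Write $\hat\lambda=\hat\lambda_R$, which is positive because $\ell(0)=\infty$. We first note that $\ell(\mu)-\ell(\hat\lambda)\lesssim1/b$. If $\mu=b_1^{2q}$, this follows from Lemma A.1(a). If $\hat\lambda=2\mu$, the difference equals $\sum_{k>q}\log\{1+a_k(2\mu)\}\le\mathrm{df}(\mu)\lesssim1/b$.

Let $\alpha_k=a_k(\mu)$. Since $\mu\le\hat\lambda/2$, (7.2) gives $\alpha_k-a_k(\hat\lambda)\ge\alpha_k(1-\alpha_k)/2$. By (7.3) and Lemma A.3(a), and since $b\log n\to0$,
$$\mu J(S_\mu f)=\sum\alpha_k(1-\alpha_k)f_k^2\le2\sum\alpha_k(1-\alpha_k)z_k^2+\frac2n\sum\alpha_k\xi_k^2\lesssim\frac1{nb}. \tag{7.4}$$

There is an interval of length $w'\asymp w$ on which $|f^{(q)}|\ge A/2$. For $p-q\le1$ this follows from the Hölder condition. For $p-q>1$ it follows from the interpolation inequality $\|f^{(q+1)}\|_\infty\lesssim A/t+Lt^{p-q-1}$, valid for $0<t\le1$, with $t=(A/L)^{1/(p-q)}$.

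On this interval, the $q$th difference of $f$ with step $w'/q$ is at least $(A/2)(w'/q)^q$ in absolute value. The proof of Proposition 3.1(c) shows that $B(\mu)\lesssim Ab^q$. So, unless $w\lesssim b$, the same difference of $S_\mu f$ is at least $(A/4)(w'/q)^q$ in absolute value.

That difference is also at most $Cw^{q-1/2}\|(S_\mu f)^{(q)}\|_{L_2}$. Since $q<m$, we have $J(s)\asymp\|s^{(q)}\|_{L_2}^2$ on $\mathcal S$. Hence $J(S_\mu f)\gtrsim A^2w$, and (7.4) proves (a).

(b) Now $w$ is fixed and $b\le b_1\to0$, so (a) gives $\mu b\lesssim1/n$. This excludes $\mu=b_1^{2q}$, because $nb_1^{2q+1}\to\infty$. Thus $\hat\lambda=2\mu$.

Either $b=h$ or $b^{2q+1}=\mu b\lesssim1/n$, so $h_{\hat\lambda}\lesssim b_0$. Proposition 4.1 gives the reverse inequality. The bias bound follows from Proposition 3.1(c) and $(\mu b^{-q})^2\le\mu\lesssim1/(nb)$.

The upper bound on the noise is Lemma A.3(c). For the lower bound, $\hat\lambda\le\lambda_1:=(Cb_0)^{2q}$ for a constant $C$. By Proposition 3.1(b), $\|S_{\hat\lambda}e\|_\infty\gtrsim\|S_{\lambda_1}e\|_\infty$, and Lemma A.4 applies. □

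### 7.3. Proofs for Section 5

By Proposition 3.1(a), $\sup_\lambda\|\hat f_\lambda-f\|_\infty\lesssim L+\max_i|e_i|$. So $\Omega^c$ contributes $O(1/n)$ to any risk, and it suffices to work on $\Omega$. There, for all $\lambda$,
$$\big|\,\|\hat f_\lambda-f\|_\infty-B(\lambda)\big|\lesssim V(\lambda). \tag{7.5}$$

*Proof of Theorem 5.1.* Let $b_*=\max\{h,n^{-1/(2\bar p+2)}\}$. The minimum in (5.1) is of order $1/(b_*\sqrt n)$.

*Step 1: upper bound.* If $b_*=h$, Proposition 4.2 with $\mu=0$ gives
$$\|\hat f_G-f\|_\infty\lesssim K/\sqrt n+h^p+V(0)\lesssim K/\sqrt n+K^{-p}.$$
Otherwise let $\lambda'=\min(\hat\lambda,b_*^{2q})$. By Proposition 4.1, $h_{\lambda'}\gtrsim n^{-1/(2\bar p+1)}$. Propositions 4.2 and 3.1(c) give
$$\|\hat f_{\hat\lambda}-f\|_\infty\lesssim\frac1{b_*\sqrt n}+b_*^{\bar p}+V(\lambda')\lesssim b_*^{\bar p}, \tag{7.6}$$
and here $b_*^{\bar p}=n^{-\bar p/(2\bar p+2)}$.

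In the remaining steps $\psi$ is a smooth function supported in $[-1,1]$ with $\psi(0)=1$. The constant $\rho>0$ is small enough that each test function lies in $\mathcal H(p,L)$. The constant in (4.1) does not depend on $\rho$.

*Step 2: the lower bound $K^{-p}$.* Let $f(x)=\rho h^p\psi(2x/h)$. It vanishes on $[h/2,h]$ and equals $\rho h^p$ at $0$. By scaling, its uniform distance on $[0,h]$ from the polynomials of degree less than $m$ is of order $h^p$. Every $\hat f_\lambda$ is such a polynomial on $[0,h]$.

*Step 3: the lower bound $n^{-p/(2p+2)}$.* Let $w=n^{-1/(2p+2)}$. By Step 2 we may assume $h\le w$. Take any $x_0\in[0,1]$ and $f(x)=\rho w^p\psi\{(x-x_0)/w\}$. Then
$$nU(1)\le n\|f\|_n^2\lesssim\rho^2nw^{2p+1}=\rho^2/w.$$
By (4.1), $1/h_{\hat\lambda}\lesssim\rho^2/w+\log n$. Proposition 3.1(a) now gives
$$|S_{\hat\lambda}f(x_0)|\lesssim\rho w^{p+1}/h_{\hat\lambda}\lesssim\rho w^p(\rho^2+w\log n).$$
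For small $\rho$ and large $n$, this is at most $f(x_0)/2=\rho w^p/2$. Since $V(\hat\lambda)\lesssim w^p(w\log n)^{1/2}=o(w^p)$, the error at $x_0$ is at least of order $w^p$. This completes the proof for $p\le q$.

*Step 4: the boundary lower bound for $p>q$.* Here $q<m$. Take $f(x)=Ax^q/q!$ with $A=\rho b_*^{-q-1}n^{-1/2}\le\rho$. Apply (4.1) and Proposition 3.2(a) with $b=Mb_*$, where $M\ge1$ is a constant:
$$1/h_{\hat\lambda}\lesssim(\rho^2M^{2q+1}+M^{-1})/b_*+\log n .$$
Choose $M$ large and then $\rho$ small. For large $n$ this gives $h_{\hat\lambda}\ge8mb_*>h$, and hence $\hat\lambda\ge(8mb_*)^{2q}$. Proposition 3.2(b) with $T=f$ yields
$$B(\hat\lambda)\gtrsim Ab_*^q=\frac{\rho}{b_*\sqrt n}.$$
The term $V(\hat\lambda)\le\{\log n/(nb_*)\}^{1/2}$ is of smaller order, so (7.5) completes the proof. □

*Proof of Theorem 5.2.* Steps 2 and 3 above apply to REML without change. They give
$$\mathcal R(\hat\lambda_R)\gtrsim b_1^p\asymp K^{-p}+n^{-p/(2p+2)}. \tag{7.7}$$
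The derivation of (7.6) also applies to REML, whether or not $b_*=h$. For $p\le q$ it matches (7.7).

From now on let $p>q$, and define
$$\Phi(b)=\big(b^{2q-p}\,n^{-(p-q)}\big)^{\frac1{2p-2q+1}},\qquad V_0=\Big(\frac{\log n}{nb_0}\Big)^{1/2}.$$

*Upper bound.* Take $A,w,\mu,b$ as in Proposition 4.3, and put $X=A\mu b^{-q}$. Proposition 4.1 shows that $b_0\lesssim b\le b_1$.

If $\hat\lambda_R=2\mu$, apply Proposition 3.1(c) at $\hat\lambda_R$. Otherwise apply it at $\mu=b_1^{2q}$, and use Proposition 4.2 together with $1/(b_1\sqrt n)\le b_1^p$. In both cases
$$\|\hat f_R-f\|_\infty\lesssim b_1^p+X+V_0 .$$

Since $\mu\le b^{2q}$, we have $X\le w^{p-q}b^q$ and $X^2\le A^2\mu$. If $w\lesssim b$, the first inequality gives $X\lesssim b_1^p$. Otherwise Proposition 4.3(a) gives $X^2\lesssim1/(nbw)$, and so
$$X^{2(p-q)+1}\lesssim(nbw)^{-(p-q)}\,w^{p-q}b^q .$$
This says that $X\lesssim\Phi(b)$.

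If $p<2q$, then $\Phi$ is increasing, and $\Phi(b_1)\le b_1^p$ because $n^{-1}\le b_1^{2p+2}$. Also $V_0=o(n^{-p/(2p+2)})$. This proves the first formula.

If $p\ge2q$, then $\Phi$ is nonincreasing, so $\Phi(b)\lesssim\Phi(b_0)$. Either $b_1=h$ or $b_1^p=\Phi(b_1)\le\Phi(b_0)$. The error is therefore $O\{h^p+\Phi(b_0)+V_0\}$. Since $b_0\asymp1/\bar K$, this is the stated upper bound.

*Lower bound for $p\ge2q$.* Proposition 4.3(b) with $f(x)=Lx^q/q!$ gives $\mathcal R(\hat\lambda_R)\ge cV_0-Ch^p$. Together with (7.7), this shows that $\mathcal R(\hat\lambda_R)\gtrsim V_0$.

It remains to obtain $\Phi(b_0)$. Redefine $w\le1$ by $nw^{2(p-q)+1}b_0^{2q+1}=1$, so that $\Phi(b_0)=w^{p-q}b_0^q$. If $w<32mb_0$, then $b_0\gtrsim n^{-1/(2p+2)}$. In that case $b_0=h$ and $\Phi(b_0)\lesssim h^p$, which (7.7) covers.

If $w\ge32mb_0$, take
$$f(x)=\rho w^{p-q}\chi(x/w)\,x^q/q! .$$
This function lies in $\mathcal H(p,L)$ for small $\rho$, vanishes beyond $w$, and has $\|f^{(q)}\|_\infty\lesssim\rho w^{p-q}$. Lemma A.2(a) and (b) give $U_R(\mu)\lesssim\mu\rho^2w^{2(p-q)+1}$ for all $\mu\ge h^{2q}$. By (4.1) with $b=Mb_0$,
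$$1/h_{\hat\lambda_R}\lesssim(\rho^2M^{2q}+M^{-1})/b_0+\log n .$$
As in Step 4, suitable $M$ and $\rho$ force $\hat\lambda_R\ge(8mb_0)^{2q}$.

On $[0,16mb_0]$, $f$ is a polynomial with $q$th derivative $\rho w^{p-q}$. Proposition 3.2(b) and (7.5) give $\mathcal R(\hat\lambda_R)\ge c\Phi(b_0)-CV_0$. Combining this with $\mathcal R(\hat\lambda_R)\gtrsim V_0$ completes the proof. □

### 7.4. Proofs for Section 6

*Proof of Theorem 6.1.* Take $p=q+1$. By reflection we may assume $f^{(q)}(0)\ne0$.

Proposition 3.2(a) and (4.1) give $h_{\hat\lambda_G}\ge b:=cn^{-1/(2q+2)}$ for some $c>0$. Since $h=o(b)$, we have $\hat\lambda_G\ge\mu:=b^{2q}$. Let $T$ be the Taylor polynomial of $f$ of degree $q$ at $0$. Then $\sup_{[0,2b]}|f-T|\lesssim b^{q+1}$, so Proposition 3.2(b) gives $B(\hat\lambda_G)\gtrsim b^q$. Since $V(\hat\lambda_G)=o(b^q)$, the $L_\infty$ lower bound follows. The upper bound is (7.6).

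By Propositions 4.2 and 3.2(a) and Lemma A.3(a),
$$\|\hat f_G-f\|_n\le\|\hat f_G-\hat f_\mu\|_n+\|f-S_\mu f\|_n+\|S_\mu e\|_n\lesssim(nb)^{-1/2}+b^{q+1/2},$$
which is the stated $L_2$ bound.

For REML, $b_0\asymp n^{-1/(2q+1)}$, and Proposition 4.3(b) gives both $L_\infty$ bounds. Together with Lemma A.3(a) and (d), it also gives both $L_2$ bounds. □

*Proof of Theorem 6.2.* The event in the hypothesis meets $\Omega$ in a set of probability at least $1/3$. On that set, Lemma A.3(d) and (a) give, for all $b\in[h,1]$ and $\mu=b^{2q}$,
$$1/h_{\hat\lambda}\lesssim n\|\hat f_\mu-f\|_n^2+\log n\lesssim nU_G(\mu)+1/b+\log n .$$
This is (4.1) for GCV. Steps 2–4 in the proof of Theorem 5.1 use no other property of the rule. □

*Proof of Proposition 6.1.* Work on $\Omega$. Let $\lambda^\circ$ be the largest $\lambda\in\Lambda$ such that $B(\mu)\le\nu(\lambda)(\log n)^{1/2}/2$ for all $\mu\le\lambda$ in $\Lambda$. If there is none, let $\lambda^\circ=0$.

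The function $\nu$ is nonincreasing and $0.9\le\mathrm{RSS}(0)^{1/2}\le1.1$, so Lemma A.3(c) implies $\tilde\lambda\ge\lambda^\circ$. By the definition of $\tilde\lambda$ and (2.1),
$$\|\hat f_{\tilde\lambda}-f\|_\infty\lesssim V(\lambda^\circ)+B(\lambda^\circ)\lesssim V(\lambda^\circ)+B(0).$$

Now fix any $\lambda$. Proposition 3.1(b) gives $B(0)\lesssim B(\lambda)$. If $\lambda^\circ$ has a successor $\lambda^+$ in $\Lambda$ and $\lambda\ge\lambda^+$, the same proposition gives $B(\lambda)\gtrsim V(\lambda^+)\gtrsim V(\lambda^\circ)$. Otherwise $h_\lambda\le2h_{\lambda^\circ}$, so $V(\lambda)\gtrsim V(\lambda^\circ)$. This proves the first claim.

For the second, let $b=(\log n/n)^{1/(2\bar p+1)}$. Take $\lambda=b^{2q}$ if $b\ge h$, and $\lambda=0$ otherwise. □

## Appendix A: Technical lemmas

**Lemma A.1.**

(a) *For all $\lambda$, $\sum a_k\asymp\sum a_k^2\asymp1/h_\lambda$ and $\ell(\lambda)\lesssim\lambda^{-1/(2q)}$.*

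(b) *For $\lambda<\infty$, $b=h_\lambda$ and $s=\sum\theta_jN_j$,*
$$b^j|D^j\theta|\lesssim\|s\|_\lambda\quad(0\le j\le q),\qquad b^{j+1/2}\|D^j\theta\|_{\max}\lesssim\|s\|_\lambda\quad(0\le j<q).$$
*In particular, $\|s\|_\infty\lesssim b^{-1/2}\|s\|_\lambda$.*

*Proof.* (a) For $k>q$, the $k$th smallest eigenvalue of $(D^q)^TD^q$ is of order $k^{2q}$ [24, Proposition 4.1]. Indeed, adding a positive semidefinite matrix of rank $q$ gives the circulant with eigenvalues $\{2h^{-1}\sin(\pi j/K)\}^{2q}$. Interlacing then gives every bound except the lower one for $k=q+1$, which follows from $q$ applications of the discrete Poincaré inequality. By (2.1) and the min-max principle, $\kappa_k\asymp k^{2q}$ for $k>q$. The claims follow by comparing sums with integrals.

(b) We have $|\theta|+b^q|D^q\theta|\lesssim\|s\|_\lambda$, because either $b^{2q}\le\lambda$, or $b=h$ and $h^q|D^q\theta|\le2^q|\theta|$.

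Let $u$ be the spline of order $q+1$ with coefficients $\theta$ and knot spacing $h$, on an interval of length $(K-q)h\asymp1$. For $j\le q$, its $j$th derivative has B-spline coefficients $D^j\theta$. Hence $\|u^{(j)}\|_{L_2}\asymp|D^j\theta|$ and $\sup|u^{(j)}|\asymp\|D^j\theta\|_{\max}$. The Sobolev inequalities on subintervals of length of order $b$ give, for $j<q$,
$$b^j\|u^{(j)}\|_{L_2}+b^{j+1/2}\sup|u^{(j)}|\lesssim\|u\|_{L_2}+b^q\|u^{(q)}\|_{L_2}.\qquad\square$$

**Lemma A.2.** *Let $1\le r\le m$, let $g^{(r-1)}$ be Lipschitz, and let $f\in\mathcal H(p,L)$.*

(a) *Some $s\in\mathcal S$ satisfies $\|f-s\|_\infty\lesssim h^p$. Some $s\in\mathcal S$ satisfies $\|g-s\|_\infty\lesssim h^r\|g^{(r)}\|_\infty$ and has $\theta_j=0$ whenever $g$ vanishes on the support of $N_j$.*

(b) *Every $s\in\mathcal S$ satisfies $\|D^r\theta\|_{\max}\lesssim\|g^{(r)}\|_\infty+h^{-r}\|g-s\|_\infty$.*

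(c) *For $b\in[h,1]$, some $s\in\mathcal S$ satisfies $\|f-s\|_\infty+b^q\|D^q\theta\|_{\max}\lesssim b^{\bar p}$.*

*Proof.* (a) The error bounds are Jackson's theorem for splines [7]. By (2.1), the coefficients in question are $O(\|g-s\|_\infty)$, so they can be set to zero.

(b) Subtract from $s$ the Taylor polynomial of $g$ of degree $r-1$ at a point in the support of $N_j$. This leaves $(D^r\theta)_j$ unchanged. By (2.1), it makes $\theta_j,\dots,\theta_{j+r}$ of order at most $h^r\|g^{(r)}\|_\infty+\|g-s\|_\infty$.

(c) There is $g$ with $\|f-g\|_\infty+b^q\|g^{(q)}\|_\infty\lesssim b^{\bar p}$. For $p\ge q$ take $g=f$. For $p<q$ use the equivalence of the K-functional and the modulus of smoothness [7, Chapter 6]. Now apply (a) and (b) to $g$ with $r=q$. □

**Lemma A.3.** *Fix $\varepsilon\in(0,1/20)$ and let $\sigma=1$. There is an event $\Omega$, of probability $1-O(n^{-3})$ uniformly in $f$, on which the following hold.*

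(a) *For every nonincreasing sequence $g_k\in[0,1]$, $\sum g_k\xi_k^2\le(1+\varepsilon)\sum g_k+C_\varepsilon\log n$. In particular, $n\|S_\lambda e\|_n^2\lesssim1/h_\lambda+\log n$ for all $\lambda$.*

(b) *$|\,\|e\|_n^2-1|\le\varepsilon$.*

(c) *For $\mu\in\Lambda$, $\max_i|S_\mu e(x_i)|\le4\nu(\mu)(\log n)^{1/2}\asymp V(\mu)$. For all $\lambda$, $\|S_\lambda e\|_\infty\lesssim V(\lambda)$.*

(d) *For all $\lambda$, $1/h_\lambda\lesssim n\|\hat f_\lambda-f\|_n^2+\log n$.*

*Proof.* Chi-square tail bounds [2] give (b). They also give $\sum_{k\le j}\xi_k^2\le(1+\varepsilon)j+C_\varepsilon\log n$ for all $j\le K$, with the required probability. Summation by parts gives (a).

For (c), $\nu(\mu)^2$ is the largest variance of the $S_\mu e(x_i)$. It is $O\{1/(nh_\mu)\}$ by Proposition 3.1(a), and it is at least the average variance $\sum a_k^2/n\asymp1/(nh_\mu)$. A union bound gives the first claim. Each $\lambda$ has some $\mu\le\lambda$ in $\Lambda$ with $h_\mu\ge h_\lambda/2$, so (2.1) and Proposition 3.1(b) give the second.

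For (d), let $\zeta_k=1\{|\xi_k|\ge1,\ \xi_kf_k\le0\}$. These variables are independent, with means at least $0.15$. By Hoeffding's inequality, $\sum_{k\le j}\zeta_k\ge j/10-10\log n$ for all $j\le K$, with the required probability. Summation by parts then gives
$$n\|\hat f_\lambda-f\|_n^2\ge\sum_k\{a_k\xi_k-(1-a_k)\sqrt nf_k\}^2\ge\sum_ka_k^2\zeta_k\ge\tfrac1{10}\sum_ka_k^2-10\log n.\qquad\square$$

**Lemma A.4.** *If $\lambda$ is deterministic and $h_\lambda\le n^{-c}$ for some $c>0$, then $\|S_\lambda e\|_\infty\gtrsim V(\lambda)$ with probability tending to one.*

*Proof.* Let $d=1/h_\lambda$, and let $\Sigma$ be the covariance matrix of $Z_i=S_\lambda e(x_i)$. Then $0\le\Sigma\le I$, $\operatorname{tr}\Sigma\asymp d$ and $\Sigma_{ii}\lesssim d/n$. So a fixed fraction of the indices have $\Sigma_{ii}\ge c'd/n$, for some $c'>0$.

Since $\sum_j\Sigma_{ij}^2\le\Sigma_{ii}$, each $i$ has only $O(n/d)$ indices $j$ with $\Sigma_{ij}>c'd/(2n)$. Greedy selection therefore yields at least a constant multiple of $d$ indices with $\mathbb E(Z_i-Z_j)^2\ge c'd/n$ for every pair. Sudakov's inequality [2] gives $\mathbb E\max_iZ_i\gtrsim(d\log d/n)^{1/2}\asymp V(\lambda)$. By Gaussian concentration [2], the variance of $\max_iZ_i$ is $O(d/n)$, which is $o\{V(\lambda)^2\}$. □
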